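# What Makes a Transformer Sharp? The Hessian Outliers of Deep Attention Are Its Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss Hessian of a neural network typically has a few outlying eigenvalues above a large bulk. In classifiers, the outliers are associated with the classes. We identify them for attention. We study residual softmax attention networks with any fixed number of layers and heads, with or without causal masking and pre-normalization, on Gaussian token embeddings of large dimension $d$. For generic weights with logits of order one, **(a)** we determine the population outer-product Hessian up to constant factors in every direction. It has exactly one eigenvalue of order $1$ for each *query-key circuit*, and every other nonzero eigenvalue has order $1/d$. **(b)** We show that the functional Hessian adds an indefinite band at scale $d^{-1/2}$, whose size is set by the gradient along the circuits. **(c)** We prove that, from depth two on, every layerwise preconditioner leaves a condition number of order at least $d$. A correction of fixed rank, computed from the weights alone, makes it bounded.

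## 1 Introduction and Related Work

Ormaniec, Dangel and Singh (2025) derived the Hessian of one self-attention layer. They showed that its blocks depend very differently on the data, the weights and the moments of the attention distribution. They left open what happens in multi-layer networks and how these dependencies shape the eigenvalues. They also suggested using the block structure to set learning rates.

**Aim.** We ask which directions of a deep attention network are sharp, how many there are, and how flat the others are. This requires a *lower* bound on curvature that holds simultaneously in all directions. The bound must exclude near-cancellations between heads, between layers, and between queries and values.

**Prior Hessian-related work.** ***(a)*** *Empirical work:* Sagun et al. (2017) and Papyan (2020) relate the outliers of classifiers to their classes. Gur-Ari et al. (2018) observe that gradients concentrate in the outlier space. ***(b)*** *Theory for classical architectures:* Singh et al. (2021) study the Hessian rank, and Karakida et al. (2019) find large Fisher eigenvalues in wide networks. Ben Arous et al. (2024) prove alignment with outlier spaces in mixture classification.

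**Transformer-related Hessian studies.** Park and Kim (2022) report many small negative eigenvalues, and Zhang et al. (2024) report heterogeneous block spectra. Petrov et al. (2025) give formulas and norm upper bounds for one full Transformer block. Konda (2026) finds the vanishing orders of Jacobian singular values near zero query and key weights, for single-head stacks of fixed width without skip connections. Arjevani (2026) explains spectral clusters by symmetry, including in a single-head example.

**Circuits and high-dimensional attention.** The path expansion and the virtual query-key matrices are due to Elhage et al. (2021). The large effect of query-key alignment on the logits motivates the attention scaling of Yang et al. (2021). Muşat et al. (2025, 2026) prove that training from structured initializations stays in low-dimensional spaces of circuit parameters.

Closest to our method, Xu et al. (2026) prove a Gaussian limit for the quadratic forms in multi-layer attention. They reduce the limiting loss to finitely many order parameters and study the learning dynamics. We use a limit of the same kind and do not claim that reduction as new. Our main step is a rigidity theorem for the linearized limit, which gives the uniform lower bound on curvature.

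**Goals and contributions.**

**(i)** We determine the kernel, bulk and outliers of the outer-product Hessian, with exact multiplicities and an explicit outlier space (Theorem 1).

**(ii)** We determine the order of the number and the size of the negative eigenvalues that the circuits create (Theorem 2).

**(iii)** We prove a tight lower bound for all layerwise preconditioners and give a cross-layer preconditioner that avoids it (Theorem 3).

## 2 Setup and Background

**Deep self-attention network.** The network maps $X_0=X\in\mathbb R^{L\times d}$ to $F=X_D$ through $D$ layers of $h$ heads. Head $a$ has query, key, value and output weights $Q_a,K_a,U_a,O_a\in\mathbb R^{d\times k}$, and $\theta$ collects all of them. With $W_a=Q_aK_a^\top$ and $V_a=U_aO_a^\top$,

$$
X_\ell=X_{\ell-1}+\sum_{a\in\text{layer }\ell}A_aN_\ell X_{\ell-1}V_a,\qquad
A_a=\operatorname{softmax}(T_a),\qquad
T_a=\frac{N_\ell X_{\ell-1}W_aX_{\ell-1}^\top N_\ell}{\sqrt k}.
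$$

The softmax acts on rows, with or without a causal mask. The matrix $N_\ell$ is diagonal with entries $\nu(\|(X_{\ell-1})_{i,:}\|^2/d)$. Either $\nu\equiv1$, or $\nu(u)=(\epsilon_0+u)^{-1/2}$ with $\epsilon_0>0$, which is pre-RMSNorm. We fix $L\ge4$, $D,h\ge1$ and the ratio $k/d\in(0,1)$.

**Data and loss.** Inputs and labels are $X=SZ$ and $Y=S'Z$, where $Z\in\mathbb R^{L'\times d}$ has independent standard Gaussian entries. The pair $(S,S')$ is independent of $Z$ and has a fixed, finitely supported law. Put $\Gamma=SS^\top$. We assume that, for some $\sigma>0$, the event $\Gamma=\sigma^2I$ has positive probability.

For example, the rows of $S$ and $S'$ can be the one-hot codes of a text and of its next tokens. This is a language with freshly drawn embeddings, as in Huang et al. (2023). The assumption then says that some sequence has no repeated token. The loss is $\mathcal L(\theta)=\mathbb E\|F-Y\|_F^2/(Ld)$.

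**Gauss-Newton decomposition.** Dots denote derivatives along the line $\theta+t\delta$ at $t=0$. The Hessian is the sum $\mathbf H=\mathbf H_{\rm o}+\mathbf H_{\rm f}$ of the outer-product and functional Hessians,

$$
\delta^\top\mathbf H_{\rm o}\delta=\frac{2}{Ld}\mathbb E\|\dot F\|_F^2,\qquad
\delta^\top\mathbf H_{\rm f}\delta=\frac{2}{Ld}\mathbb E\langle F-Y,\ddot F\rangle .
$$

The matrix $\mathbf H_{\rm o}$ does not depend on the labels. It equals $\mathbf H$ for any labels that the network fits exactly.

**Paths and circuits.** A *path* $p=(a_1,\dots,a_r)$ is a possibly empty sequence of heads in strictly increasing layers. Put $V_p=V_{a_1}\cdots V_{a_r}$ and $V_\emptyset=I$.

A *circuit* $c=(p,a,q)$ consists of a head $a$, a query path $p$ and a key path $q$, where both paths lie below the layer of $a$. It is *direct* if $p=q=\emptyset$. Its matrix and its *strength* are

$$
W_c=V_pW_aV_q^\top,\qquad \tau_c=\operatorname{tr}(W_c)/\sqrt k .
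$$

The strength is the mean contribution to the logit when both paths deliver the same token. Direct circuits detect duplicate tokens, and the circuits $(\emptyset,a,(b))$ are those used by induction heads. The number of circuits is

$$
m=h\sum_{\ell=0}^{D-1}(h+1)^{2\ell}=\frac{(h+1)^{2D}-1}{h+2}.
$$

Let $J=\partial\tau/\partial\theta$, and let $\Pi_J$ be the orthogonal projector onto $\operatorname{span}\{\nabla\tau_c\}$.

**Gauge directions.** The directions $(\dot Q_a,\dot K_a)=(Q_aR,-K_aR^\top)$ have $\dot W_a=0$, and there are analogous directions for $(U_a,O_a)$. Let $\Pi$ project onto the orthogonal complement of all of them.

**Definition 1. Regular weights.** The weights are *$\gamma$-regular* if:

- **(R1)** All singular values of all $Q_a,K_a,U_a,O_a$ lie in $[1/\gamma,\gamma]$.
- **(R2)** Each of the following families has Frobenius Gram matrix $\succeq(d/\gamma)I$: the $V_p$; the $W_c$ together with the $W_c^\top$; and, for each head $a$, the $V_p^\top V_qK_a$ over all circuits $(p,a,q)$.
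- **(R3)** $\|\tau\|\le\gamma$.

Condition (R3) keeps the logits of order one. The other two conditions are generic near *any* bounded weights.

**Proposition 1. Regularity is generic.** Fix $\epsilon>0$, and let the matrices of $\theta^\circ$ have operator norms bounded independently of $d$. Let $\theta=\theta^\circ+\epsilon\Xi$, where $\Xi$ has independent $\mathcal N(0,1/d)$ entries. There is a $\gamma$, depending only on the norm bound, $\epsilon$, $D$, $h$ and $k/d$, for which (R1) and (R2) hold with probability tending to one. If $\theta^\circ=0$, the same is true of (R3).

**Notation.** From now on $\theta$ is $\gamma$-regular and $d$ is sufficiently large. The threshold for $d$, and the constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\gamma$ and the fixed quantities above. Between matrices, $\asymp$ refers to the positive semidefinite order.

## 3 Spectrum of the Deep Self-Attention Hessian

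We give one theorem for each term of the decomposition. The proofs are in the appendices.

**Theorem 1. Outer-product Hessian.** Uniformly over all directions $\delta$,

$$
\delta^\top\mathbf H_{\rm o}\delta\ \asymp\ \sum_c\dot\tau_c^{\,2}+\frac1d\sum_a\left(\|\dot W_a\|_F^2+\|\dot V_a\|_F^2\right). \tag{1}
$$

Moreover, $J$ has rank $m$ and $\mathbf H_{\rm o}\asymp\Pi_J+d^{-1}(\Pi-\Pi_J)$. The entire spectrum is therefore as follows.

| Part | Eigenvalues | Exact number |
|---|---|---|
| Outliers | $\asymp1$ | $m$ |
| Bulk | $\asymp1/d$ | $2Dh(2dk-k^2)-m$ |
| Gauge | $0$ | $2Dhk^2$ |

The largest principal angle between the outlier eigenspace and $\operatorname{span}\{\nabla\tau_c\}$ is $O(d^{-1/2})$.

The logits are built from the matrices $G_c=XW_cX^\top/\sqrt k$, as equation (3) below shows. Given $S$, the mean of $G_c$ is $\tau_c\Gamma$. For $s\in\mathbb R^m$, let $\Lambda(s)$ be the loss obtained when each $G_c$ is replaced by $G_c+s_c\Gamma$. Thus $\Lambda$ is the loss as a function of the circuit strengths alone. Put $\beta=\nabla\Lambda(0)$.

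**Theorem 2. Functional and full Hessian.**

**(a)** On a ball $\|\delta\|\le r$ of fixed radius, the function $\delta\mapsto\mathcal L(\theta+\delta)-\Lambda(J\delta)$ and its first two derivatives are $O_r(d^{-1/2})$ in operator norm. In particular,
$$\|\mathbf H-J^\top\nabla^2\Lambda(0)J\|_{\rm op}\lesssim d^{-1/2}.$$

**(b)** If $J\delta=0$, then $\delta^\top\mathbf H_{\rm f}\delta=\sum_c\beta_c\ddot\tau_c+O(\|\delta\|^2/d)$.

**(c)** At most $2m$ eigenvalues of $\mathbf H$ exceed $C(\|\beta\|d^{-1/2}+d^{-1})$ in magnitude. If $\|\beta\|\ge Cd^{-1/2}$, then at least $d^2/C$ eigenvalues *of each sign* have magnitude at least $\|\beta\|d^{-1/2}/C$.

### 3.1 Circuits Account for All the Outliers

**Why circuits are sharp.** A unit change of the weights moves the fluctuating part of a logit by $O(d^{-1/2})$. It can move the mean $\tau_c$ by order one. For a direct circuit, the direction $\dot Q_a=K_a/\sqrt k$ does this.

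**Why nothing cancels.** The lower bound begins with an observation of Ormaniec et al. (2025): the second attention moment vanishes for one-hot attention. At hard attention patterns the logit perturbations therefore drop out, which isolates the values. We then separate the circuits by routing four tokens along chosen paths. This step fails for linear attention, where $(W_a,V_a)\mapsto(tW_a,V_a/t)$ is an additional symmetry.

**Block heterogeneity.** Restrict (1) to one weight matrix. The query block of a head in layer $\ell$ has exactly $(h+1)^{2(\ell-1)}$ outliers, by (R2). A value block of the last layer has none. In both blocks, all remaining eigenvalues have order $1/d$.

Ormaniec et al. (2025) find that the query block is the smaller one for small inputs at fixed width. At fixed input scale and large width, its top eigenvalue is larger by a factor of order $d$. Pre-normalization does not remove this gap.

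**Self-attention vs MLP.** Take a deep linear MLP with well-conditioned square weights on the same data. Its outer-product form is $\asymp\|\dot W\|_F^2/d$, where $W$ is the end-to-end matrix. All its nonzero eigenvalues have order $1/d$, so it has no outliers.

### 3.2 Circuits Control Negative Curvature and Early Training

**A third scale.** Theorem 2(b) extends to all circuits the paired positive and negative eigenvalues that Ormaniec et al. (2025) found for the query-key parameterization. When $\|\beta\|\asymp1$, a constant fraction of all eigenvalues are negative and of order $d^{-1/2}$. This can already happen at Gaussian initialization (Appendix C.3). When the circuit strengths are stationary, the band shrinks to $O(1/d)$.

**Corollary 1. Evolution of the Hessian.** Run a fixed number of gradient steps from $\theta_0=\theta$, with fixed step sizes $\eta_t$. Define $s_0=0$ and $s_{t+1}=s_t-\eta_tJJ^\top\nabla\Lambda(s_t)$. The iterates remain regular, and

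$$
\nabla\mathcal L(\theta_t)=J^\top\nabla\Lambda(s_t)+O(d^{-1/2}),\qquad
\mathbf H(\theta_t)=J^\top\nabla^2\Lambda(s_t)J+O(d^{-1/2}).
$$

Here the constants may also depend on the steps.

**Corollary 2. Finite batches.** Fix $\epsilon>0$. The outer-product Hessian $\widehat{\mathbf H}_{\rm o}$ of $n\ge d^{1+\epsilon}$ independent sequences satisfies $\mathbb E\|\widehat{\mathbf H}_{\rm o}-\mathbf H_{\rm o}\|_{\rm op}\to0$.

The outliers are thus visible with far fewer sequences than parameters.

> Curvature of order one comes from the circuit strengths, and every circuit contributes. Once these $m$ directions and the gauge are removed, the outer-product Hessian is well conditioned uniformly in the width.

## 4 Impact of the Circuits on Preconditioning

For $M\succ0$, let $\operatorname{cond}(M\mathbf H_{\rm o})$ be the ratio of the largest to the smallest nonzero eigenvalue. At an exact fit, this ratio sets the best local rate of fixed-step gradient descent preconditioned by $M$.

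**Theorem 3. Preconditioners.**

**(a)** We have $\operatorname{cond}(\mathbf H_{\rm o})\asymp d$. For $M_*=\Pi_J+d(I-\Pi_J)$, we have $\operatorname{cond}(M_*\mathbf H_{\rm o})\lesssim1$.

**(b)** Let $D\ge2$. Every block-diagonal $M\succ0$, with one arbitrary dense block per layer, has $\operatorname{cond}(M\mathbf H_{\rm o})\gtrsim d$.

**(c)** At any depth, let $\mathbf H_Q$ be a query diagonal block of $\mathbf H_{\rm o}$. Every $M\succ0$ with an orthonormal eigenbasis of rank-one $d\times k$ matrices has $\operatorname{cond}(M\mathbf H_Q)\gtrsim d$.

**Circuits cross layers.** Part (b) covers blockwise learning rates, any fixed preconditioner of the form used by Adam, K-FAC, Shampoo or SOAP, and exact layerwise Gauss-Newton with any positive damping. None improves the order of the condition number. In deep linear networks, by contrast, a layerwise method can reproduce the natural gradient (Bernacchia et al., 2018).

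**Sharp directions have full rank.** The direction $K_a/\sqrt k$ is spread over $k$ singular directions, so no single rank-one matrix captures it. By part (c), diagonal, Kronecker and neuron-wise preconditioners already fail within one query block.

## 5 Conclusion

**Summary.** We determined the outer-product Hessian of deep softmax attention up to constants, together with the leading scales of the functional Hessian. The outliers are indexed by the query-key circuits.

**Discussion.** **(i)** *Understanding Transformer optimization.* The products of weight matrices studied in interpretability also determine the sharp directions and the dominant band of negative curvature. **(ii)** *Transformer-specific optimizers.* From depth two on, a condition number independent of the width requires a preconditioner that couples layers.

**Limitations.** The networks have no MLP sublayers, and the embeddings are Gaussian and not learned. Depth, head count and sequence length stay fixed as $d$ grows. The lower bound uses compactness, so its constant and width threshold are not explicit. Since $m$ grows exponentially with depth, we do not claim that every outlier separates at practical sizes. Theorem 3 concerns condition numbers and is not a running-time bound for time-varying optimizers.

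## A Known Definitions and Properties

**Moment bounds.** A random quantity is $O(r)$ if, for every $j$, its $j$-th absolute moment is at most $(C_jr)^j$. For a deterministic matrix $M$, Gaussian hypercontractivity gives

$$
XM=O(\|M\|_F),\qquad XMX^\top=\operatorname{tr}(M)\,\Gamma+O(\|M\|_F). \tag{2}
$$

The same holds for $Z$, with $I$ in place of $\Gamma$.

**Path expansion.** Put $B_a=A_aN_\ell$ for $a$ in layer $\ell$. For a path, put $B_p=B_{a_r}\cdots B_{a_1}$, with $B_\emptyset=I$. Let $P_{pq}=XV_pV_q^\top X^\top/d$. Induction on the layers gives

$$
F=\sum_pB_pXV_p,\qquad
T_a=N_\ell\Big(\sum_{p,q}B_pG_{(p,a,q)}B_q^\top\Big)N_\ell,\qquad
(N_\ell)_{ii}=\nu\Big(\sum_{p,q}(B_pP_{pq}B_q^\top)_{ii}\Big). \tag{3}
$$

The last two sums run over paths below layer $\ell$.

Extend $\nu$ from $[0,\infty)$ to a bounded smooth function on $\mathbb R$ with bounded derivatives. Then $T_a,A_a,N_\ell,B_p$ are smooth functions of $(G,P)$ that *do not depend on $d$*. All their derivatives grow at most polynomially, and $B_p$ is bounded. By (2), (R1) and (R3), both $G$ and $P$ are $O(1)$. Hence all these derivatives are $O(1)$. The same bounds justify differentiating under expectations.

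The next lemma is an elementary form of asymptotic independence in Wiener chaos (compare Nourdin and Rosiński, 2014).

**Lemma A.1. Conditional moments.** Let $z$ be a standard Gaussian vector of growing dimension. Let $G$ and $\Upsilon$ be vectors of fixed length whose entries have the form $z^\top Mz$, with $M$ symmetric and $|\operatorname{tr}M|+\|M\|_F$ bounded. Assume that $\|M\|_{\rm op}\to0$ for the entries of $G$, and that $(G,\Upsilon)\to(g,\upsilon)$ in law.

Then $g$ is Gaussian. If $\operatorname{Cov}(g)$ is invertible, the residual

$$
\eta=\upsilon-\mathbb E\upsilon-\operatorname{Cov}(\upsilon,g)\operatorname{Cov}(g)^{-1}(g-\mathbb Eg)
$$

satisfies $\mathbb E[\eta\mid g]=0$ and $\mathbb E[\eta\eta^\top\mid g]=\mathbb E[\eta\eta^\top]$.

*Proof.* All moments are bounded, so they converge. Write $[M]=z^\top Mz-\operatorname{tr}M$. For fixed $u$, we have $u^\top(G-\mathbb EG)=[M]$ with $\|M\|_F$ bounded and $\|M\|_{\rm op}\to0$. In terms of the eigenvalues $\lambda_j$ of $M$,

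$$
\chi:=\mathbb Ee^{i[M]}=\prod_je^{-i\lambda_j}(1-2i\lambda_j)^{-1/2}=e^{-\|M\|_F^2}+o(1).
$$

So $g$ is Gaussian.

The entries of $\eta$ are joint limits of forms $[E]$ with $\|E\|_F$ bounded and $2\operatorname{tr}(EM)=\operatorname{Cov}([E],[M])\to0$. With $R=(I-2iM)^{-1}$, Gaussian integration gives

$$
\begin{aligned}
\mathbb E\,e^{i[M]}[E]&=\chi\operatorname{tr}(E(R-I)),\\
\mathbb E\,e^{i[M]}[E][E']&=\chi\left\{\operatorname{tr}(E(R-I))\operatorname{tr}(E'(R-I))+2\operatorname{tr}(ERE'R)\right\}.
\end{aligned}
$$

Since $R-I=2iM-4M^2R$ and $\|M^2R\|_F\to0$, the first expression tends to zero. Since $\|R-I\|_{\rm op}\to0$, the second equals $\chi\,\mathbb E([E][E'])+o(1)$. Thus $\eta$ and $\eta\eta^\top-\mathbb E\eta\eta^\top$ are orthogonal to every $e^{iu^\top g}$. Uniqueness of Fourier transforms finishes the proof. ∎

## B The Outer-Product Hessian

Put

$$
\mathcal E(\delta)=d\|\dot\tau\|^2+\sum_a\left(\|\dot W_a\|_F^2+\|\dot V_a\|_F^2\right).
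$$

Equation (1) states that $\mathbb E\|\dot F\|_F^2\asymp\mathcal E(\delta)$.

### B.1 The Upper Bound

By (3),

$$
\dot F=\sum_pB_pX\dot V_p+\sum_p\left(\partial_GB_p[\dot G]+\partial_PB_p[\dot P]\right)XV_p. \tag{4}
$$

The product rule and (R1) give $\|\dot V_p\|_F,\|\dot W_c\|_F\lesssim\sqrt{\mathcal E}$. By (2) and the inequality $|\operatorname{tr}M|\le\sqrt d\|M\|_F$, both $\dot G$ and $\dot P$ are $O(\sqrt{\mathcal E/d})$. Also $XV_p=O(\sqrt d)$. Hölder's inequality gives $\dot F=O(\sqrt{\mathcal E})$.

### B.2 Reducing the Lower Bound to a Finite-Dimensional Identity

Suppose the lower bound fails. Then there is a sequence with $d\to\infty$, $\gamma$-regular weights, $\mathcal E(\delta)=1$ and $\mathbb E\|\dot F\|_F^2\to0$. Condition on $\Gamma=\sigma^2I$, which has fixed positive probability. Now $X$ has independent $\mathcal N(0,\sigma^2)$ entries, and still $\mathbb E\|\dot F\|_F^2\to0$.

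Pass to a subsequence along which the following hold.

- The Gram matrix of $(V_p/\sqrt d,\dot V_p)_p$ converges to that of vectors $(v_p,y_p)_p$ in a finite-dimensional Euclidean space. The $v_p$ are linearly independent by (R2), and $y_\emptyset=0$.
- $\sigma^2\sqrt d\,\dot\tau_c\to t_c$ for each circuit.
- $(G,\sqrt d\,\dot G,(X\dot V_p\dot V_q^\top X^\top)_{p,q})$ converges in law to $(g,\xi,\zeta)$.

Then $\mathbb E\xi_c=t_cI$. By (2), the following converge in every moment:

$$
\begin{aligned}
P_{pq}&\to\bar P_{pq}:=\sigma^2\langle v_p,v_q\rangle I,\\
X\dot V_pV_q^\top X^\top/\sqrt d&\to\sigma^2\langle y_p,v_q\rangle I,\\
\sqrt d\,\dot P_{pq}&\to\omega_{pq}:=\sigma^2(\langle y_p,v_q\rangle+\langle v_p,y_q\rangle)I.
\end{aligned}
$$

For any $\alpha_c\in\mathbb R^{L\times L}$, condition (R2) gives

$$
\operatorname{Var}\sum_c\langle\alpha_c,G_c\rangle=\frac{\sigma^4}{2k}\Big\|\sum_c\left(\alpha_c\otimes W_c+\alpha_c^\top\otimes W_c^\top\right)\Big\|_F^2\gtrsim\sum_c\|\alpha_c\|_F^2 .
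$$

The quadratic forms in $G$ have operator norm $O(d^{-1/2})$, so Lemma A.1 applies. It has three consequences.

1. The vector $g$ is Gaussian with full support.
2. The function $\mu(g)=\mathbb E[\xi\mid g]$ is affine, and $\operatorname{Cov}(\xi\mid g)$ is constant. Let $\mathcal R$ be the range of this covariance. Then $\xi\in\mu(g)+\mathcal R$ almost surely.
3. We have $\mathbb E[\zeta_{pq}\mid g]=\sigma^2\langle y_p,y_q\rangle I$. Indeed, $\dot V_p\dot V_q^\top$ has bounded nuclear norm, so the covariance of the corresponding form with $G$ tends to zero.

From now on, evaluate the functions in (3) at $(g,\bar P)$. A prime on such a function denotes its derivative in the direction $(x,\omega)$. Expand the squared norm of (4) and pass to the limit, using the bounded moments. With $x=\xi$, this yields

$$
0=\mathbb E\Big\|\sum_p\left(B_p\otimes y_p+B_p'\otimes v_p\right)\Big\|^2 .
$$

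The expression inside the norm is affine in $x$. Its conditional second moment given $g$ is therefore a squared mean plus a variance. Both terms are nonnegative and continuous in $g$, so both vanish everywhere. Hence

$$
\sum_p\left(B_p\otimes y_p+B_p'\otimes v_p\right)=0\qquad\text{for every }g\text{ and every }x\in\mu(g)+\mathcal R. \tag{5}
$$

### B.3 Rigidity of the Limit

We show that (5) forces $\mathcal E(\delta)\to0$, which is a contradiction.

**Step 1: Hard attention isolates the values.** We prove that all $y_p$ vanish, by induction on the layers. Assume this for the paths below layer $\ell$, and fix a head $a$ in layer $\ell$. Put $E_a=I$, and put $E_b=\mathbf 1e_1^\top$ for every other head $b$.

Set the non-direct coordinates of $g$ to zero. Choose the direct coordinates layer by layer so that $T_b=sE_b$ for every head $b$. The diagonal entries of the $N_j$ are bounded below, so $g$ and $x=\mu(g)$ are $O(s)$ as $s\to\infty$.

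The softmax Jacobians at $sE_b$ are $O(e^{-s})$, while the $T_b'$ grow at most polynomially. Hence $A_b\to E_b$ and $A_b'\to0$. By the formula for $N_j$ in (3) and induction on $j$, all $N_j,N_j',B_b,B_b'$ converge. For $b$ in layer $j$, the limits satisfy

$$
B_b=E_bN_j,\qquad B_b'=E_bN_j'.
$$

We have $\omega_{pq}=0$ for paths below layer $\ell$. The same induction therefore gives $N_j'=0$ in the limit for all $j\le\ell$. In particular $B_a'=0$.

All these limits are lower triangular. For $b\ne a$, the $(2,2)$ entries of $B_b$ and $B_b'$ vanish. So the $(2,2)$ entry of (5) reduces to $(N_\ell)_{22}\,y_{(a)}=0$, which means $\|\dot V_a\|_F\to0$. This holds for every head of layer $\ell$. The product rule then gives $y_p=0$ for all paths within the first $\ell$ layers.

**Step 2: The logits move only by row constants.** Now $y=0$ and $\omega=0$. The $v_p$ are independent, so (5) gives $B_p'=0$ for all $p$. By (3), $N_\ell'=0$, and so $A_a'=0$.

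The kernel of the softmax Jacobian consists of the vectors that are constant on the unmasked entries. Also

$$
T_a'=N_\ell\,\Delta_a\,N_\ell,\qquad \Delta_a:=\sum_{p,q}B_p\,x_{(p,a,q)}B_q^\top .
$$

With or without the mask, it follows that

$$
(\Delta_aN_\ell)_{ij}=(\Delta_aN_\ell)_{ij'}\qquad\text{for }j,j'\le i. \tag{6}
$$

**Step 3: The attention matrices can be chosen freely.** So far, the matrices $A=(A_b)$ in (6) are those generated by $g$. We remove this constraint.

Any family $A$ of row-stochastic matrices defines $N_\ell$ and $B_p$ through $B_b=A_bN_j$ and the last formula of (3). These are continuous semialgebraic functions of $A$. Fix $\eta\in\mathcal R$ and set $x=\mu(g)+\eta$. Let $\Psi(A,g)$ be the difference of the two sides of (6). It is affine in $g$.

For fixed $A$, the middle formula of (3) is an invertible linear change of variables from $g$ to $(T,\hat g)$, where $\hat g$ denotes the non-direct coordinates. Therefore

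$$
\Psi=\psi_0(A,\hat g)+\sum_{b,i,j}\psi_{bij}(A)\,(T_b)_{ij},
$$

with continuous semialgebraic coefficients. If $A=\operatorname{softmax}(T)$, then induction on the layers shows that the corresponding $g$ generates $A$. In that case $\Psi=0$.

Keep $A=\operatorname{softmax}(T)$ and vary a single coordinate $u=(T_b)_{ij}$. We obtain $f_0(e^u)+u\,f_1(e^u)=0$, where $f_0,f_1$ are continuous and semialgebraic and $f_1(e^u)=\psi_{bij}(A)$. If $f_1$ were nonzero somewhere, the logarithm would be algebraic on an interval. Hence every $\psi_{bij}$ vanishes on the range of the softmax, and then so does $\psi_0$.

By continuity, (6) holds for every lower-triangular row-stochastic family $A$, every $g$, and every $x\in\mu(g)+\mathcal R$. In particular, for each such fixed $A$, it holds almost surely at $x=\xi$. By linearity it also holds at $x=\mathbb E\xi=(t_cI)_c$.

**Step 4: Routing four tokens separates the circuits.** Fix a circuit $(p,a,q)$. In each head $b$, use the following one-hot attention.

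- Tokens 2 and 3 attend to themselves if $b\in q$.
- Token 4 attends to token 3 if $b$ is the first head of $p$. It attends to itself if $b$ is a later head of $p$.
- In all other cases, a token attends to token 1.

The first three tokens attend only among themselves, and their rules are symmetric under exchanging 2 and 3. Every $\bar P_{p'q'}$ is a multiple of $I$. Thus $(N_j)_{22}=(N_j)_{33}$ in every layer. With $w=e_3-e_2$, equation (6) gives

$$
e_3^\top\Delta_aw=e_4^\top\Delta_aw=0. \tag{7}
$$

Moreover, $B_{q'}^\top w=\chi_{q'}w$, where $\chi_{q'}>0$ if $q'\subseteq q$ and $\chi_{q'}=0$ otherwise.

Take $x=(t_cI)_c$, and suppose first that $p\ne\emptyset$. No other token attends to token 2, so $(B_{p'})_{42}=0$. Equation (7) becomes

$$
\sum_{p'}\sum_{q'\subseteq q}t_{(p',a,q')}\,(B_{p'})_{43}\,\chi_{q'}=0 .
$$

The coefficient of $t_{(p,a,q)}$ is positive. If $(B_{p'})_{43}\ne0$, then $p'$ contains the first head of $p$, and all later heads of $p'$ belong to $p$. So either $p'$ starts in an earlier layer than $p$, or $p'\subseteq p$ with the same first head.

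Induct first on the starting layer of $p$ and then on $|p|+|q|$. This gives $t_{(p,a,q)}=0$ whenever $p\ne\emptyset$. The row-3 equation in (7) now reads

$$
\sum_{q'\subseteq q}t_{(\emptyset,a,q')}\,\chi_{q'}=0.
$$

Induction on $|q|$ gives $t=0$. That is, $d\|\dot\tau\|^2\to0$.

**Step 5: The query-key matrices.** Use the pattern of Step 4 with $p=q=\emptyset$, so that every token attends to token 1. Put $u=e_4-e_3$. Then $u^\top B_{p'}=w^\top B_{p'}=0$ for every nonempty path $p'$. Taking $x=\xi$ in (7) gives $u^\top\xi_{(\emptyset,a,\emptyset)}w=0$ almost surely.

On the other hand, $\|u\|^2=\|w\|^2=2$ and $u^\top w=-1$. Wick's formula gives

$$
\operatorname{Var}(u^\top X\dot W_aX^\top w)=\sigma^4\left(4\|\dot W_a\|_F^2+\operatorname{tr}(\dot W_a^2)\right)\ge3\sigma^4\|\dot W_a\|_F^2 .
$$

Moments converge, so $\|\dot W_a\|_F\to0$. Steps 1, 4 and 5 together contradict $\mathcal E(\delta)=1$. This proves (1).

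### B.4 Counting Eigenvalues

The map $(\dot Q,\dot K)\mapsto\dot QK^\top+Q\dot K^\top$, composed with its adjoint, is $M\mapsto MKK^\top+QQ^\top M$. By (R1), it has rank $d^2-(d-k)^2=2dk-k^2$, and its nonzero eigenvalues lie in $[\gamma^{-2},2\gamma^2]$. The kernel of the first map is therefore exactly the $k^2$-dimensional gauge space. The same holds for $(U,O)$. So the last sum in (1) is $\asymp\|\Pi\delta\|^2$.

Next, $|\dot\tau_c|\le\sqrt{d/k}\,\|\dot W_c\|_F$ gives $\|J\|_{\rm op}\lesssim1$. The $Q_a$-component of $J^\top\alpha$ is

$$
k^{-1/2}\sum_{p,q}\alpha_{(p,a,q)}V_p^\top V_qK_a. \tag{8}
$$

By (R2), the query components of $J^\top\alpha$ alone have total norm $\gtrsim\|\alpha\|$. Thus $J$ has rank $m$ and $J^\top J\asymp\Pi_J$. Since $J$ vanishes on gauge directions, $\Pi_J\preceq\Pi$. The matrix form of (1) follows, and the min-max principle gives the table.

Finally, a unit vector in $\ker J$ has $\delta^\top\mathbf H_{\rm o}\delta\lesssim1/d$. Its projection onto the outlier space therefore has norm $O(d^{-1/2})$. The outlier space and the row space of $J$ both have dimension $m$, so the angle bound follows. This completes the proof of Theorem 1. ∎

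### B.5 Finite Batches

For independent centered symmetric matrices $M_i$ of size $n_0\ge2$, Theorem I of Tropp (2016) implies

$$
\mathbb E\Big\|\sum_iM_i\Big\|_{\rm op}\lesssim\Big(\log n_0\,\Big\|\sum_i\mathbb EM_i^2\Big\|_{\rm op}\Big)^{1/2}+\log n_0\,\Big(\mathbb E\max_i\|M_i\|_{\rm op}^2\Big)^{1/2}.
$$

Let $\mathbf H_1$ be the outer-product Hessian of one sequence. For all unit $\delta$, we have $\|\dot G\|+\|\dot P\|\lesssim\|X\|_F^2/\sqrt d$. So (4) gives $\|\mathbf H_1\|_{\rm op}=O(d)$.

For each fixed unit $\delta$, Appendix B.1 gives $\delta^\top\mathbf H_1\delta=O(1)$. Hence

$$
\delta^\top\mathbb E[\mathbf H_1^2]\,\delta\le\mathbb E\left[\|\mathbf H_1\|_{\rm op}\,\delta^\top\mathbf H_1\delta\right]\lesssim d.
$$

For every $j\ge2$, it follows that

$$
\mathbb E\|\widehat{\mathbf H}_{\rm o}-\mathbf H_{\rm o}\|_{\rm op}\lesssim\sqrt{d\log d/n}+C_j\,d\,n^{1/j-1}\log d .
$$

Taking $j$ large proves Corollary 2. ∎

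## C The Functional Hessian

### C.1 Proof of Theorem 2

Condition on $(S,S')$ and put $\tilde P_{pq}=ZV_pV_q^\top Z^\top/d$. By (3), the loss of one sequence is $\phi(G,\tilde P)$. Here $\phi$ is smooth, does not depend on $d$, and has polynomially bounded derivatives. Moreover,

$$
\Lambda(s)=\mathbb E\,\phi\big((G_c+s_c\Gamma)_c,\tilde P\big).
$$

We use two facts about products of matrices with bounded operator norm. One factor of bounded Frobenius norm gives the product a bounded Frobenius norm. Two such factors give it a bounded nuclear norm.

**(a)** Evaluate at $\theta+\delta$ and differentiate in a unit direction $e$. The two facts and (2) give

$$
\begin{aligned}
G_c&=G_c(\theta)+(J\delta)_c\Gamma+O(d^{-1/2}),&\dot G_c&=(Je)_c\Gamma+O(d^{-1/2}),&\ddot G_c&=O(d^{-1/2}),\\
\tilde P&=\tilde P(\theta)+O(d^{-1/2}),&\dot{\tilde P}&=O(d^{-1/2}),&\ddot{\tilde P}&=O(d^{-1}).
\end{aligned}
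$$

These bounds are uniform in $e$ and in $\|\delta\|\le r$. The chain rule and Hölder's inequality prove (a).

**(b)** Let $\|\delta\|=1$ and $J\delta=0$. At $\theta$, both $\dot G$ and $\dot{\tilde P}$ are $O(d^{-1/2})$. Hence

$$
\delta^\top\mathbf H\delta=\sum_c\mathbb E\langle\partial_{G_c}\phi,\ddot G_c\rangle+O(1/d).
$$

The conditional means $\ddot\tau_c\Gamma$ contribute $\sum_c\beta_c\ddot\tau_c$.

For the centered parts, expand $\ddot W_c$ in its singular value decomposition. The singular values have a bounded sum. Let $x,y$ be unit vectors, and let $f$ be an entry of $S^\top(\partial_{G_c}\phi)S$. Gaussian integration by parts gives

$$
\mathbb E\left[f\cdot\left((Zx)_i(Zy)_j-\mathbb 1_{i=j}\,x^\top y\right)\right]=\mathbb E\left[(Zy)_j\,\partial f\right],
$$

where $\partial$ differentiates in $Z$ along $e_ix^\top$. We have $\partial G=O(d^{-1/2})$ and $\partial\tilde P=O(1/d)$, so this expectation is $O(d^{-1/2})$. Including the factor $k^{-1/2}$ in $\ddot G_c$, the centered parts contribute $O(1/d)$.

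This proves the formula in (b) for $\mathbf H$. It also holds for $\mathbf H_{\rm f}$, because $\delta^\top\mathbf H_{\rm o}\delta\lesssim1/d$.

**(c)** For unit $\delta$ we have $|\ddot\tau_c|\lesssim d^{-1/2}$. The upper bound follows from (b) by interlacing, since $\ker J$ has codimension $m$.

For the lower bound, choose the head $a$ whose circuits carry the largest share of $\|\beta\|^2$. Restrict $\delta$ to $(Q_a,K_a)$. Then

$$
\sum_c\beta_c\ddot\tau_c=\frac2{\sqrt k}\langle\dot Q_a,E\dot K_a\rangle,\qquad E=\sum_{p,q}\beta_{(p,a,q)}V_p^\top V_q .
$$

By (R1) and (R2), $\|E\|_{\rm op}\lesssim\|\beta\|$ and $\|E\|_F\ge\|EK_a\|_F/\gamma\gtrsim\sqrt d\,\|\beta\|$. So $E$ has $\gtrsim d$ singular values of size $\gtrsim\|\beta\|$.

Each singular value $s$ of $E$ gives this quadratic form the eigenvalues $\pm s/\sqrt k$, each with multiplicity $k$. Intersecting the resulting positive and negative subspaces with $\ker J$ costs at most $m$ dimensions each. When $\|\beta\|\sqrt d$ is large enough, the error $O(1/d)$ is absorbed. The min-max principle finishes the proof. ∎

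### C.2 Proof of Corollary 1

On bounded sets, the derivatives of $\Lambda$ are bounded uniformly in $d$. Put $\delta_t=\theta_t-\theta$. By Theorem 2(a) and induction, $\delta_t$ stays bounded and

$$
\delta_{t+1}=\delta_t-\eta_tJ^\top\nabla\Lambda(J\delta_t)+O(d^{-1/2}).
$$

Thus $J\delta_t=s_t+O(d^{-1/2})$, and Theorem 2(a) gives both formulas.

Each matrix component of $\nabla\tau_c$ has operator norm $O(d^{-1/2})$. Every weight matrix therefore moves by $O(d^{-1/2})$ in operator norm, while $\tau$ moves by $O(1)$. So the iterates are regular for a larger constant $\gamma$. ∎

### C.3 An Example with $\|\beta\|\asymp1$

Take $D=1$, no mask, $\nu\equiv1$, Gaussian initialization, and one-hot rows in $S$. The matrices $I$ and $V_a$ are asymptotically orthogonal. By Lemma A.1, the entries of $ZW_aZ^\top/\sqrt k$ converge to i.i.d. centered Gaussians $g_{uv}$. Hence $\Lambda$ converges, with its derivatives, to a constant plus a positive multiple of $\sum_a\mathbb E\|A_aS\|_F^2$.

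Suppose token type $v$ occurs $n_v$ times. A query of type $u$ gives it total attention $\pi_v\propto n_v\exp(g_{uv}+s_a\mathbb 1_{u=v})$. At $s=0$, the law of $\pi$ does not depend on $u$. The contribution of this sequence to $\lim\beta_a$ is therefore a positive multiple of

$$
\sum_un_u\,\mathbb E\left[\pi_u(\pi_u-\|\pi\|^2)\right].
$$

This vanishes when all tokens are distinct. For two types with $n_1>n_2\ge1$, it equals $(n_1-n_2)\,\mathbb E[\pi_1\pi_2(\pi_1-\pi_2)]$. The integrand is an odd function of $\log(\pi_1/\pi_2)$ and is positive for positive arguments. That argument is Gaussian with positive mean, so the expectation is positive. Any mixture of these two kinds of sequence has $\|\beta\|\asymp1$ with probability tending to one.

## D Preconditioners

We prove Theorem 3. Part (a) follows directly from $\mathbf H_{\rm o}\asymp\Pi_J+d^{-1}(\Pi-\Pi_J)$.

**(b)** Let $\lambda_+$ and $\lambda_-$ be the largest and smallest nonzero eigenvalues of $M\mathbf H_{\rm o}$. They are the extreme values of $z^\top Mz/z^\top\mathbf H_{\rm o}^\dagger z$ over the range of $\Pi$. By Theorem 1,

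$$
\mathbf H_{\rm o}^\dagger\asymp\Pi_J+d(\Pi-\Pi_J).
$$

Choose a head $b$ in layer 1 and a head $a$ in layer 2, and let $c=((b),a,\emptyset)$. Split $z=\nabla\tau_c=z_1+z_2$ by layer. Both parts lie in the range of $\Pi$, because $\Pi$ is block diagonal.

The $U_b$-component of $z_1$ is $W_a^\top O_b/\sqrt k$. Its norm is at least $\|W_c\|_F/(\gamma\sqrt k)\gtrsim1$. Also, $z_1$ has no query components. By (8), every $\alpha$ satisfies $\|\alpha\|\lesssim\|z_1-J^\top\alpha\|$, and so

$$
1\lesssim\|z_1\|\le\|z_1-J^\top\alpha\|+\|J\|_{\rm op}\|\alpha\|\lesssim\|z_1-J^\top\alpha\|.
$$

Thus $z_1$ is at distance $\gtrsim1$ from the row space of $J$. It follows that $z_1^\top\mathbf H_{\rm o}^\dagger z_1\gtrsim d$, whereas $z^\top\mathbf H_{\rm o}^\dagger z\lesssim1$. Since $M$ is block diagonal,

$$
\lambda_+\gtrsim z^\top Mz\ge z_1^\top Mz_1\gtrsim d\,\lambda_- .
$$

**(c)** Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $M$, with rank-one orthonormal eigenvectors $E_i$. Put $z=K_a/\sqrt k$. Then $\|z\|_F^2\ge\gamma^{-2}$ and $\langle z,E_i\rangle^2\le\gamma^2/k$. Equation (1) gives $\mathbf H_Q\gtrsim zz^\top$. Hence

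$$
\lambda_{\max}(M\mathbf H_Q)\gtrsim z^\top Mz\ge\mu_{m+1}\left(\gamma^{-2}-m\gamma^2/k\right)\gtrsim\mu_{m+1}.
$$

The span of $E_1,\dots,E_{m+1}$ contains a unit vector $x\in\ker J$. Therefore

$$
\lambda_{\min}(M\mathbf H_Q)\le\frac{x^\top\mathbf H_Qx}{x^\top M^{-1}x}\lesssim\frac{\mu_{m+1}}d .
$$

This eigenvalue is nonzero, because $\mathbf H_Q\succ0$ by (1) and (R1). ∎

## E Regularity Is Generic

We prove Proposition 1.

**(R1).** With probability tending to one, all matrices in $\Xi$ have operator norm at most 3. This gives the upper bound.

For a weight matrix $M$ and a fixed unit vector $x\in\mathbb R^k$, the vector $Mx$ is Gaussian with covariance $\epsilon^2I/d$. So $\mathbb P(\|Mx\|\le2t)\le(Ct/\epsilon)^d$. A net of mesh $t/C$ on the unit sphere of $\mathbb R^k$ needs at most $(C'/t)^k$ points. Since $k/d<1$ is fixed, a union bound with a small constant $t$ gives the lower bound.

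**(R2).** Each family consists of distinct words in the weight matrices and their transposes. For two such words $w,w'$, the Gaussian Poincaré inequality gives $\operatorname{Var}(\langle w,w'\rangle/d)=O(d^{-2})$. It therefore suffices to bound from below the matrix $\mathcal G=(\mathbb E\langle w,w'\rangle/d)_{w,w'}$, whose entries are bounded.

Let $\alpha$ be supported on words of length at most $r$. The $(i,j)$ entry of a word of length $r$ is a sum over index paths from $i$ to $j$. A path with distinct indices contributes $\epsilon^r$ times a product of $r$ distinct entries of $\Xi$, plus terms of lower degree.

Given $i$, this product determines both the path and the word. It is orthogonal to every other monomial of degree at most $r$, and its second moment is $d^{-r}$. Over all $i$ and $j$, each word has at least $(k-r)^{r+1}$ such paths. Bessel's inequality gives

$$
\alpha^\top\mathcal G\alpha\ge\epsilon^{2r}\Big(\frac{k-r}{d}\Big)^{r+1}\sum_{|w|=r}\alpha_w^2 .
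$$

Suppose $\lambda_{\min}(\mathcal G)\to0$ along some sequence of widths and base points. A subsequential limit of $\mathcal G$ then has a null vector $\alpha\ne0$. Taking $r$ to be the greatest word length in the support of $\alpha$ contradicts the inequality.

**(R3).** Let $\theta^\circ=0$. Given the other matrices, $\tau_c=\langle Q_a,V_p^\top V_qK_a\rangle/\sqrt k$ is a centered Gaussian. Its variance is $O(1/d)$ whenever those matrices have bounded operator norm. Hence $\tau\to0$ in probability. ∎
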